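\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,dsfont,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\id}{\mathds{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Prudent e-backtesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
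A regulatory backtest should not treat a bank worse because it reported a higher risk. We call a backtest with this property prudent, and we determine what prudent model-free backtests can detect when the losses are iid. The e-backtests of Wang, Wang and Ziegel use e-statistics that decrease in the forecast, but their e-processes need not be prudent. We show that repairing this necessarily costs power. For the Value-at-Risk (VaR), and for the Expected Shortfall (ES) of integrable losses, we find the largest fraction of days on which a bank can under-report by a given amount and still escape every prudent backtest. With Pareto losses of index $3$, a bank can understate ES by $10\%$ on $45\%$ of the days, by over-reporting on the others. For ES, we characterize all forecast distributions that escape, and we construct one prudent e-process that rejects all others. When losses and forecasts are jointly iid, we also identify the optimal growth rate of prudent e-processes. For VaR, it is given by an isotonic regression, and under explicit conditions it is attained by counting exceedances.
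\end{abstract}

\section{Introduction}

A bank's risk forecasts determine its capital, and the regulator backtests them to detect underestimation. Two demands on such a backtest are natural. First, a bank that under-reports on a positive fraction of the days should eventually be caught, whatever it reports on the other days. Second, of two banks with the same losses, the one that reported at least as much risk on every day should not fare worse. We call a backtest \emph{prudent} if it meets the second demand. The Basel traffic light, which counts exceedances of the Value-at-Risk (VaR), is prudent.

Both demands appear in the work of \citet{WWZ}, henceforth WWZ, on model-free and anytime-valid backtests for VaR and the Expected Shortfall (ES). Given losses $L_t$, risk forecasts $r_t$ and auxiliary forecasts $z_t$, they monitor the e-process
\begin{equation}\label{eq:prod}
M_t=\prod_{s=1}^t\big(1-\lambda_s+\lambda_s e(L_s,r_s,z_s)\big),
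\end{equation}
where the bet $\lambda_s$ is chosen before $L_s$ is observed. To reward prudence, they single out e-statistics $e$ that decrease in $r_s$. To detect forecasts that fluctuate around the truth, they let $\lambda_s$ depend on $r_s$. Their Theorem 3 shows, under an integrability condition, that one such method grows as fast as the oracle bets when the losses are iid and the forecasts take finitely many values.

However, a monotone e-statistic does not make \eqref{eq:prod} prudent, because the forecasts also enter through the bets. We ask whether some other construction can meet both demands, and we allow all model-free tests, not only those of the form \eqref{eq:prod}. The answer is no, and the limit can be computed exactly; see Table \ref{tab:1}. The obstacle is not a lack of information, since it remains when the regulator knows the loss distribution and can see which forecasts are too low.

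\begin{table}[t]
\def\arraystretch{1.9}
\centering\small
\caption{Supremum of the frequencies at which a low report $r$ escapes detection}\label{tab:1}
\vspace{.1in}
\begin{tabular}{lcccc}
\toprule
Model-free backtests allowed & $\VaR_p$ & Example & $\ES_p$ & Example\\
\midrule
all & $0$ & $0\%$ & $0$ & $0\%$\\
all prudent ones & $\dfrac{(1-p)(1-v)}{pv}$ & $49.5\%$ & $\dfrac{r-\ES_p(L\wedge r)}{\ES_p(L)-\ES_p(L\wedge r)}$ & $45.3\%$\\
prudent, of the form \eqref{eq:prod} & $\ge\dfrac{1-p}{v}$ & $\ge50\%$ & $\ge\dfrac{r-\VaR_p(L)}{\ES_p(L)-\VaR_p(L)}$ & $\ge70\%$\\
\bottomrule
\end{tabular}

\vspace{.1in}
\begin{minipage}{.95\textwidth}
\emph{Notes:} The losses are iid copies of $L$. The bank reports $r$ on independently drawn days and a larger constant otherwise. For VaR, $v=\p(L>r)>1-p$, and the example has $p=0.99$ and $v=0.02$. For ES, $\VaR_p(L)<r<\ES_p(L)$, VaR is reported truthfully, and the example has Pareto losses of index $3$ and $r=0.9\,\ES_p(L)$. The last row uses the e-statistics in \eqref{eq:stat}.
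\end{minipage}
\end{table}

We make three contributions, after an example in Section \ref{sec:ex} and the definitions in Section \ref{sec:def}. First, for iid losses and risk measures that have a backtest e-statistic without auxiliary forecasts, the largest undetectable frequency of under-reporting is a gain--loss ratio (Theorem \ref{th:freq}). Second, for ES and integrable iid losses, we characterize all undetectable distributions of the forecasts (Theorem \ref{th:es}). In both results, the banks that escape use independent random forecasts, while the matching e-processes work against arbitrary adaptive forecasts. Third, for jointly iid losses and forecasts, we determine the optimal growth rate of prudent e-processes (Theorem \ref{th:growth}) and compute it in closed form for VaR (Theorem \ref{th:var}). Theorem \ref{th:freq} is proved in the text, and the remaining proofs are in Appendix \ref{app}.

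\subsection{Related literature}

The closest results are Theorems 4 and 5 of WWZ. They describe the maximal e-statistics for VaR and ES and decide which of them decrease in the forecast. This concerns a single day, and the best prudent e-statistics generally turn out not to be maximal in that sense. A one-day monotonicity requirement is also part of the notion of backtestability of \citet{AS17}. \citet{OD26} construct monotone backtest e-statistics for Bayes pairs and study sample sizes, and \citet{WY26} remove the VaR forecast under model assumptions. We are not aware of earlier bounds on the power of backtests that are monotone in the whole forecast path.

Tests that condition on the forecast, such as those of \citet{EM04} and \citet{NZ17}, detect errors that are invisible to the exceedance count of \citet{K95}. \citet{AMPC26} give anytime-valid tests of this kind, and they show that an auditor who lacks a relevant feature can be powerless. In our setting the relevant feature is observed, but prudence limits its use.

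Several of our tools are classical. The gain--loss ratio is from \citet{BL00}, and the reweighting behind Theorem \ref{th:freq} is the extremal one in bounds for selection bias \citep{AL13}. Pooling outcomes into correct forecasts is the idea of Bayesian persuasion \citep{KG11}. We also use mixtures of supermartingales \citep{R70}, the growth-rate criterion \citep{GHK24}, and the likelihood optimality of isotonic regression \citep{BBBB72}. Shape restrictions appear in \citet{WR26} as well, where they concern the distribution under test and not the test itself.

\section{Punishing prudence: An illustrative example}\label{sec:ex}

WWZ propose three data-driven methods. GREE uses the bet that would have been best for the past values $e(L_s,r_s,z_s)$. GREL uses the bet that would have been best for the past losses at today's forecast. GREM, their default, averages the two e-processes.

Consider $\VaR_{0.99}$ with $e(x,r)=100\,\id_{\{x>r\}}$, no bet on day $1$, and their cap $\lambda_t\le1/2$. If the relevant empirical exceedance rate is $\hat v$, the bet is $(\hat v-0.01)_+/0.99$, subject to the cap. Let the loss be $1$ on days $1,101,102,103,104,105$ and $0$ otherwise. The first bank always reports $0$. The three methods then coincide, and up to day $105$ their maximum is
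$$
M_{105}=\frac12\prod_{k=2}^{99}\frac{1-1/k}{0.99}\ \prod_{j=2}^5\frac{100j}{99+j}\approx1.47 .
$$
The second bank differs only by reporting $1$ on day $1$, and so it avoids one exceedance. Its GREL value is unchanged, its GREE value is $\prod_{j=2}^4 100j/(100+j)\approx21.97$, and its GREM value is about $11.7$. With the thresholds $2$, $5$ and $10$ of WWZ, the first bank receives no alert and the more cautious bank receives the highest one.

One may hope that a better design removes this effect at no cost. To see why it cannot, let the losses be iid with $\p(L_t=1)=0.02$ and $\p(L_t=0)=0.98$, so that the true VaR is $1$.
\begin{enumerate}[(i)]
\item Bank B tosses a coin every day. It reports $0$ with probability $\pi=49/99$, and $1$ otherwise. A regulator who places a small bet only when the report is $0$ gains evidence exponentially fast.
\item Imagine a better informed Bank A, which reports $1$ if Bank B reports $1$ and $L_t=1$, and $0$ otherwise. Given its report $0$, an exceedance has probability $0.02\pi/(0.02\pi+0.98)=0.01$. Thus Bank A satisfies the null hypothesis, and a backtest of level $\alpha$ rejects it with probability at most $\alpha$.
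\item Bank B reports at least as much as Bank A on every day. Hence a prudent backtest rejects Bank B with probability at most $\alpha$, however long it runs.
\end{enumerate}
Bank A need not exist; it is enough that a model-free test must allow for it. We call it a \emph{shadow} of Bank B.

\section{Prudent backtests}\label{sec:def}

We use the setting of WWZ. Monotonicity is always meant in the weak sense. Let $\M$ be a set of distributions on $\R$, let $\rho:\M\to\R$ be the risk measure, and let $\phi$ be an auxiliary functional on $\M$, which may be absent. Fix $p\in(0,1)$ and write
$$
\VaR_p(F)=\inf\{x:F(x)\ge p\},\qquad \ES_p(F)=\frac1{1-p}\int_p^1\VaR_u(F)\d u .
$$
The main cases are $\rho=\VaR_p$ on the set $\M_0$ of all distributions, and $(\rho,\phi)=(\ES_p,\VaR_p)$ on the set $\M_1$ of distributions with finite mean. In the second case, reports satisfy $z_t\le r_t$. The losses are adapted to an unspecified filtration $(\mathcal F_t)_{t\ge0}$, the report $(r_t,z_t)$ is $\mathcal F_{t-1}$-measurable, and the null hypothesis is
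$$
H_0:\quad r_t\ge\rho(L_t|\mathcal F_{t-1})\ \text{ and }\ z_t=\phi(L_t|\mathcal F_{t-1})\quad\text{for all }t\in\N .
$$

A measurable function $e$ with values in $[0,\infty]$ is a \emph{one-sided e-statistic} if $\int e(x,r,\phi(F))\d F(x)\le1$ for all $F\in\M$ and $r\ge\rho(F)$. It is a \emph{backtest e-statistic} if, in addition, $\int e(x,r,z)\d F(x)>1$ whenever $\rho(F)>r$ and $(r,z)$ is in the range of $(\rho,\phi)$. The backtest e-statistics of WWZ for VaR and ES are
\begin{equation}\label{eq:stat}
e^Q_p(x,r)=\frac{\id_{\{x>r\}}}{1-p},\qquad e^{\ES}_p(x,r,z)=\frac{(x-z)_+}{(1-p)(r-z)} .
\end{equation}

A \emph{backtest of level $\alpha$} assigns to each path $(L_t,r_t,z_t)_{t\in\N}$, measurably, a probability of rejection whose mean is at most $\alpha$ under $H_0$. An \emph{e-process} is a sequence of non-negative measurable functions $M_t$ of the first $t$ data points such that $\E[M_\tau]\le1$ under $H_0$ for all finite stopping times $\tau$.

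\begin{definition}[Prudence]
A backtest, an e-process or a one-sided e-statistic is \emph{prudent} if its values do not increase when any of the forecasts $r_t$ are raised, with the losses and auxiliary forecasts held fixed.
\end{definition}

If $M$ is a prudent e-process, then rejecting when $\sup_tM_t\ge1/\alpha$ is a prudent backtest of level $\alpha$, by Ville's inequality. On the event $\{\sup_tM_t=\infty\}$, the bank is rejected at every level.

A \emph{bank with loss distribution $F$} is any sequence of losses and predictable reports such that each $L_t$ has distribution $F$ and is independent of $\mathcal F_{t-1}$. It \emph{escapes} if, for every $\alpha\in(0,1)$, every prudent backtest of level $\alpha$ rejects it with probability at most $\alpha$. Our negative results rest on the first of the next two lemmas, and the matching positive results on the second.

\begin{lemma}\label{lem:shadow}
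Let $z$ be a constant, and let $L,R,R'$ be random variables such that $\rho(L|R')\le R'\le R$ and $\phi(L|R')=z$. Suppose that the data are iid copies of $(L,R,z)$. Then every prudent backtest of level $\alpha$ rejects with probability at most $\alpha$, and every prudent e-process satisfies $\E[M_T]\le1$ for all $T$.
\end{lemma}

\begin{lemma}\label{lem:mix}
Let $\mathcal G$ be a countable set of bounded measurable functions $g(x,r,z)$ that decrease in $r$ and satisfy $\int g(x,r,\phi(F))\d F(x)\le0$ for all $F\in\M$ and $r\ge\rho(F)$. There is a prudent e-process $M$ such that, for every $F$ and every bank with loss distribution $F$, almost surely on $\{\sup_tM_t<\infty\}$,
$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\int g(x,r_t,z_t)\d F(x)\le0\quad\text{for all }g\in\mathcal G .
$$
If all $g\in\mathcal G$ increase in $x$, then $M$ increases in the losses.
\end{lemma}

\section{How often can a bank under-report?}

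\subsection{Risk measures without auxiliary forecasts}

Denote the long-run frequency of reports not exceeding $r$ by
$$
\bar\pi(r)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\id_{\{r_t\le r\}} .
$$
We say that $\M$ is \emph{closed under reweighting} if it contains every distribution that has a bounded density with respect to one of its elements. This holds for $\M_0$, for $\M_1$, and for their restrictions to a half-line.

\begin{theorem}\label{th:freq}
Let $\M$ be closed under reweighting, let $e(x,r)$ be a backtest e-statistic for $\rho$, and fix $r\in\rho(\M)$. For $L\sim F\in\M$ with $\rho(F)>r$, write $X=e(L,r)$ and
$$
\pi^*(F,r)=\frac{\E[(1-X)_+]}{\E[(X-1)_+]}\in[0,1).
$$
\begin{enumerate}[(i)]
\item There is $\bar r\ge\rho(F)$ such that, for each $\pi\le\pi^*(F,r)$, the bank with loss distribution $F$ that independently reports $r$ with probability $\pi$, and $\bar r$ otherwise, escapes.
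\item There is a prudent e-process $M$, depending on $r$ but not on $F$, such that every bank with loss distribution $F$ satisfies $\bar\pi(r)\le\pi^*(F,r)$ almost surely on $\{\sup_tM_t<\infty\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\E[X]>1$, we can define $\bar r=\max\{\rho(F),\rho(L|X>1)\}$. If $\pi=0$, the bank satisfies $H_0$. Otherwise, let $R$ be its report. Put $R'=r$ if $R=r$ or $X\le1$, and $R'=\bar r$ in the remaining case. Then $R'\le R$ and $\rho(L|R'=\bar r)=\rho(L|X>1)\le\bar r$. Moreover,
$$
\E[(X-1)\id_{\{R'=r\}}]=\pi\E[(X-1)_+]-\E[(1-X)_+]\le0 .
$$
As $e$ is a backtest e-statistic, this forces $\rho(L|R'=r)\le r$. Lemma \ref{lem:shadow} applies.

(ii) For $K\in\N$, let $g_K(x,s)=(e(x,r)-1)\wedge(K\id_{\{s\le r\}})$. This function is bounded and decreases in the report $s$. Its mean is non-positive under any distribution with risk at most $s$: for $s\le r$ because $e$ is one-sided, and for $s>r$ because $g_K\le0$. Its mean under $F$ is
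$$
\id_{\{s\le r\}}\E[(X-1)_+\wedge K]-\E[(1-X)_+].
$$
Apply Lemma \ref{lem:mix} to $\{g_K:K\in\N\}$ and let $K\to\infty$.
\end{proof}

For $e=e_p^Q$ and $v=\p(L>r)$, we get $\pi^*(F,r)=(1-p)(1-v)/(pv)$. Hence the frequency $49/99$ in Section \ref{sec:ex} is the largest possible.

\subsection{Expected Shortfall}

For ES, we describe all distributions of reports that escape. Take $J\in\N$, levels $c_1<\dots<c_J$ in $\R$ and slopes $a_1>\dots>a_J>0$. Define the lines $\ell_j(x)=a_j(x-c_j)$ for $j\le J$ and $\ell_{J+1}=0$, and their running minima
$$
\gamma_j=\min\{\ell_1,\dots,\ell_j\},\qquad j=1,\dots,J+1 .
$$
The levels divide the extended real line into the cells $I_1=[-\infty,c_1]$, $I_j=(c_{j-1},c_j]$ and $I_{J+1}=(c_J,\infty]$. For $L\sim F\in\M_1$, let $\B(F)$ be the set of distributions $\mu$ on $[-\infty,\infty]$ such that
\begin{equation}\label{eq:B}
\sum_{j=1}^{J+1}\mu(I_j)\,\ES_p(\gamma_j(L))\le0
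\end{equation}
for all choices of $J$, the levels and the slopes. For $J=1$ and $c_1=c$, the inequality reads
\begin{equation}\label{eq:B1}
\mu([-\infty,c])\,\ES_p(L)+\mu((c,\infty])\,\ES_p(L\wedge c)\le c .
\end{equation}
Write $z_F=\VaR_p(F)$. Taking $c<z_F$ in \eqref{eq:B1} shows that each $\mu\in\B(F)$ is concentrated on $[z_F,\infty]$.

\begin{theorem}\label{th:es}
Consider $(\ES_p,\VaR_p)$ on $\M_1$.
\begin{enumerate}[(i)]
\item Let $F\in\M_1$ and $\mu\in\B(F)$ with $\mu(\R)=1$. The bank with loss distribution $F$ that reports $z_t=z_F$, and draws each $r_t$ independently from $\mu$, escapes.
\item There is one prudent e-process $M$, increasing in the losses, such that the following holds for every $F\in\M_1$ and every bank with loss distribution $F$. Almost surely on $\{\sup_tM_t<\infty\}$, all weak limit points on $[-\infty,\infty]$ of the empirical distributions of $r_1,\dots,r_T$ belong to $\B(F)$.
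\end{enumerate}
\end{theorem}

Part (ii) allows arbitrary VaR reports, so misreporting VaR does not enlarge the set of ES behaviour that goes undetected. The bets corresponding to \eqref{eq:B1} have a simple meaning. Up to truncation and for $z<c$, the regulator bets on $(x-z)_+-(1-p)(c-z)$ on \emph{every} day, but caps the loss $x$ at $c$ on the days when the ES report exceeds $c$.

For finitely supported $\mu$, membership in $\B(F)$ can be decided in one pass. Let the support be $c_1<\dots<c_k$ in $(z_F,\infty]$, and put $m_j=\mu([c_j,\infty])$ and $m_{k+1}=0$. Write
$$
H(u,c)=\int_u^1(\VaR_v(F)-c)\d v ,
$$
which equals $(1-u)(\ES_u(F)-c)$ for $u<1$. Start from $u_0=p$. At step $j=1,2,\dots$, compute $A_j=m_jH(u_{j-1},c_j)$ and proceed as follows.
\begin{enumerate}[(a)]
\item If $A_j\le0$, stop and accept.
\item If $A_j>m_{j+1}\E[(L-c_j)_+]$, stop and reject.
\item Otherwise, let $u_j$ be the smallest $u>u_{j-1}$ with $m_{j+1}H(u,c_j)=A_j$.
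\end{enumerate}
Step $j$ makes the report $c_j$ correct by pooling it with the smallest unused tail losses from days with higher reports.

\begin{proposition}\label{prop:rec}
For $F\in\M_1$ and $\mu$ with finite support in $(z_F,\infty]$, the recursion is well defined and stops by step $k$. It accepts if and only if $\mu\in\B(F)$.
\end{proposition}

\begin{corollary}\label{cor:es}
Let $L\sim F\in\M_1$ and $z_F<r<\ES_p(F)$, and put
$$
\pi^*=\frac{r-\ES_p(L\wedge r)}{\ES_p(L)-\ES_p(L\wedge r)} .
$$
The bank that reports VaR truthfully, and independently reports the ES value $r$ with probability $\pi\le\pi^*$ and $\E[L|L>r]$ otherwise, escapes. For the e-process $M$ in Theorem \ref{th:es}, every bank with loss distribution $F$ satisfies $\bar\pi(r)\le\pi^*$ almost surely on $\{\sup_tM_t<\infty\}$.
\end{corollary}

\begin{example}[Pareto losses]
Let $F(x)=1-x^{-3}$ for $x\ge1$, so that $\ES_p(F)=1.5z_F$. For $r=0.9\,\ES_p(F)=1.35z_F$, we have $\ES_p(L)-\ES_p(L\wedge r)=z_F/(2\times1.35^2)$. Hence $\pi^*=1-0.3\times1.35^2=0.45325$ for every $p$. A bank can report $90\%$ of its ES on $45\%$ of the days and $135\%$ on the others, and escape.
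\end{example}

\begin{remark}[Asymptotic optimality]
For the two-valued banks above with $\pi>0$, every prudent e-process has $\E[\log M_T]\le0$ by Lemma \ref{lem:shadow}. In contrast, a small constant bet on the days with $r_t=r$ has a positive growth rate by Lemma 1 of WWZ, and hence so do their oracle bets. Therefore, no prudent e-process for VaR or ES is asymptotically optimal in their sense for all iid losses and two-valued forecasts.
\end{remark}

\begin{remark}[The product form]
Suppose that \eqref{eq:prod}, with an e-statistic from \eqref{eq:stat} and bets in $[0,1)$, is prudent. Consider a bank that independently reports $r$ with probability $\pi$ and a large $\bar r$ otherwise, with $z_t=z_F<r$ in the case of ES. A small loss gives the factor $1-\lambda_t$, so prudence requires $\lambda_t(r)\le\lambda_t(\bar r)$ after any history. Let $\eta>1$ and $\bar\eta\le1$ be the means of $e$ at the two reports. Then
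$$
\pi\lambda_t(r)(\eta-1)+(1-\pi)\lambda_t(\bar r)(\bar\eta-1)\le\lambda_t(r)\big(\pi\eta+(1-\pi)\bar\eta-1\big).
$$
Since $\bar\eta\to0$ as $\bar r\to\infty$, for each $\pi<1/\eta$ the bank can make $M$ a supermartingale in the filtration of the data. This gives the last row of Table \ref{tab:1}, and it shows that attaining $\pi^*$ generally requires leaving this family.
\end{remark}

\begin{remark}[Slow or deterministic banks]
Daily randomization is not essential. A bank may hold its report fixed on blocks of $n$ days, and report $r$ only if all $n$ daily coins of the block call for it. This only raises reports, so the bank still escapes, with frequency $\pi^n$. Also, by Fubini's theorem, each given prudent backtest of level $\alpha$ rejects some deterministic sequence of reports with frequency $\pi^*$ with probability at most $\alpha$.
\end{remark}

\section{Optimal prudent e-processes}

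\subsection{The optimal growth rate}

We turn from detection to its speed. In this section, the data $(L_t,r_t,z_t)$ are iid copies of $(L,R,Z)\sim Q$, where the forecasts may be dependent with the loss of the same day. Define
$$
G^*(Q)=\sup\big\{\E[\log e(L,R,Z)]:e\text{ is a bounded prudent e-statistic}\big\}\in[0,\infty].
$$
The next result shows that no use of the history can beat the best one-day statistic.

\begin{theorem}\label{th:growth}
Let the data be iid with distribution $Q$.
\begin{enumerate}[(i)]
\item For any $(\rho,\phi)$, if $G^*(Q)<\infty$, then every prudent e-process satisfies $\E[\log M_T]\le TG^*(Q)$ for all $T\in\N$.
\item For VaR, there is one prudent e-process $M$ such that, for every $Q$,
$$
\lim_{T\to\infty}\frac{\E[\log M_T]}T=G^*(Q)\quad\text{and}\quad\liminf_{T\to\infty}\frac{\log M_T}T\ge G^*(Q)\ \text{ almost surely}.
$$
The same holds for ES and every $Q$ under which $R>Z$ almost surely.
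\end{enumerate}
\end{theorem}

\subsection{Characterizing prudent e-statistics for VaR and ES}

For VaR and a decreasing function $h:\R\to[0,1]$, let
$$
e_h(x,r)=1-h(x\wedge r)+h(x\wedge r)\,e_p^Q(x,r).
$$
This differs from a factor of \eqref{eq:prod} in that the bet depends on the loss. Put $V=\id_{\{L>R\}}$ and $W=L\wedge R$. Let $q$ be the decreasing regression of $V$ on $W$, that is, a minimizer of $\E[(V-q(W))^2]$ over decreasing functions $q:\R\to[0,1]$. It exists by Helly's selection theorem. With $0\log0=0$, write
$$
\kl(v)=v\log\frac v{1-p}+(1-v)\log\frac{1-v}p\ \text{ for }v\ge1-p,\qquad \kl(v)=0\ \text{ for }v<1-p .
$$

\begin{theorem}[Prudent e-statistics for VaR]\label{th:var}
Each $e_h$ is a prudent e-statistic for $\VaR_p$, and each prudent e-statistic for $\VaR_p$ is bounded above by some $e_h$. For every $Q$,
$$
G^*(Q)=\E[\kl(q(W))],
$$
and the supremum is attained by $e_h$ with $h=(q-1+p)_+/p$.
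\end{theorem}

For comparison, let $v(r)=\p(L>r|R=r)$. Unrestricted bets that depend on the forecast reach the rate $\E[\kl(v(R))]$. The best constant bet, whose e-process depends only on the number of exceedances, reaches $\kl(\E[V])$. In two common situations, prudence removes the entire advantage of the former.

\begin{corollary}\label{cor:count}
For VaR, we have $G^*(Q)=\kl(\E[V])$ in each of the following cases:
\begin{enumerate}[(a)]
\item the function $v$ is increasing;
\item $L$ and $R$ are independent, and $\underline v\le v(R)\le\overline v$ almost surely for constants with $\underline v\ge\overline v\,\E[V]$.
\end{enumerate}
\end{corollary}

Case (a) describes forecasts that react too weakly to risk, so that exceedances are more frequent when the forecast is high. Case (b) describes noisy forecasts, and its condition is mild because $\E[V]$ is small. It holds for the VaR forecasts in Example 7(c) of WWZ, where $v(R)$ lies between $1.6\%$ and $12.8\%$ and $\E[V]\approx5.9\%$.

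For ES, let $\Theta=\{(a,b,c)\in[0,1]^3:a+b+c=1\}$. For $\theta=(a,b,c)\in\Theta$ and $s>0$, define
$$
f_{\theta,s}(y)=\frac ap\ \text{ for }y<0,\qquad f_{\theta,s}(0)=\frac ap\wedge\frac b{1-p},\qquad f_{\theta,s}(y)=\frac{b+cy/s}{1-p}\ \text{ for }y>0 .
$$
Given a grid $0<s_1<\dots<s_k$ and $\bm\theta\in\Theta^k$, let $j$ be the smallest index with $r-z\le s_j$, and put
\begin{equation}\label{eq:grid}
e_{\bm\theta}(x,r,z)=\min_{i\le j}f_{\theta_i,s_i}(x-z),
\end{equation}
with $e_{\bm\theta}(x,r,z)=0$ if $r-z>s_k$.

\begin{proposition}[Prudent e-statistics for ES]\label{prop:es}
Each $e_{\bm\theta}$ is a prudent e-statistic for $(\ES_p,\VaR_p)$, also when $\bm\theta$ is a measurable function of $z$. Conversely, for each prudent e-statistic $e$ and each $z\in\R$, there is $\bm\theta\in\Theta^k$ such that $e(x,r,z)\le e_{\bm\theta}(x,r,z)$ whenever $r-z\in\{s_1,\dots,s_k\}$.
\end{proposition}

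In particular, if $L$ is integrable, $Z$ is constant and $R-Z$ takes values in the grid, then $G^*(Q)=\sup_{\bm\theta}\E[\log e_{\bm\theta}(L,R,Z)]$. This is a concave program in $2k$ variables.

\section{Concluding remarks}

A model-free backtest of VaR or ES cannot both be prudent and detect every bank that under-reports on a positive fraction of the days. A regulator who chooses detection accepts that extra capital will sometimes turn a pass into a rejection. For one who chooses prudence, Theorems \ref{th:freq} and \ref{th:es} say what remains enforceable under iid losses. For ES this includes an adequate average report: every $\mu\in\B(F)$ on $\R$ has mean at least $\ES_p(F)$, as one sees by taking expectations in \eqref{eq:C} below. What is lost is adequacy on each day.

The negative results persist if the backtest must also be monotone in the losses, or valid under a larger null hypothesis. Our e-processes are valid under arbitrary dependence, but their power guarantees are asymptotic and rely on the stated iid assumptions. We have not tuned them for short samples, and we have not determined the optimal prudent growth rate for serially dependent forecasts.

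\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:shadow}]
Take iid copies $(L_t,R_t,R'_t)$ and let $\mathcal F_t=\sigma(L_1,\dots,L_t,R'_1,\dots,R'_{t+1})$. The distribution of $L_t$ given $\mathcal F_{t-1}$ is its distribution given $R'_t$. Hence the path $(L_t,R'_t,z)_{t\in\N}$ satisfies $H_0$. By prudence, the rejection probability and $M_T$ are no larger on the path $(L_t,R_t,z)_{t\in\N}$. Taking expectations gives both claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Rescale so that $|g|\le1$ for all $g\in\mathcal G$. Let $M_t$ be a mixture, with positive weights summing to $1$, of the products $\prod_{s\le t}(1+\lambda g(L_s,r_s,z_s))$ over $g\in\mathcal G$ and $\lambda\in\{2^{-n}:n\in\N\}$. Under $H_0$, each product is a non-negative supermartingale starting at $1$. Its factors are positive, so it inherits the monotonicity of $g$. The same is then true of $M$.

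We have $\log(1+\lambda g)\ge\lambda g-\lambda^2$. If $M$ is bounded, so is each product, and therefore
$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tg(L_t,r_t,z_t)\le\lambda\quad\text{for all }g\text{ and }\lambda .
$$
The terms $g(L_t,r_t,z_t)-\int g(x,r_t,z_t)\d F(x)$ are bounded martingale differences, so their averages tend to $0$ almost surely. Let $\lambda\downarrow0$.
\end{proof}

For ES, we use the formula of \citet{RU02}: for integrable $Y$,
\begin{equation}\label{eq:RU}
(1-p)\ES_p(Y)=\min_{y\in\R}\big\{(1-p)y+\E[(Y-y)_+]\big\},\quad\text{with a minimizer }y=\VaR_p(Y).
\end{equation}
We represent $L=\VaR_U(F)$ with $U$ uniform on $(0,1)$. For increasing Lipschitz functions $\gamma$, we then have $\VaR_p(\gamma(L))=\gamma(z_F)$ and $(1-p)\ES_p(\gamma(L))=\E[\gamma(L)\id_{\{U>p\}}]$.

We say that $\mu$ \emph{has a shadow} if there are $R\sim\mu$, independent of $U$, and $R'\in[z_F,R]$ such that
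\begin{equation}\label{eq:C}
\p(U\le u|R')=u\ \text{ for }u\le p,\qquad \E[L\id_{\{U>p\}}|R']\le(1-p)R' .
\end{equation}
By the first condition, $\p(L\le x|R')$ equals $F(x)<p$ for $x<z_F$ and is at least $p$ for $x=z_F$. Hence $\VaR_p(L|R')=z_F$. Since $(L-z_F)_+=(L-z_F)\id_{\{U>p\}}$, the second condition and \eqref{eq:RU} give $\ES_p(L|R')\le R'$. Thus Lemma \ref{lem:shadow} applies whenever $\mu$ has a shadow and $\mu(\R)=1$.

\begin{proof}[Proof of Proposition \ref{prop:rec}]
For $c\in\R$, the function $H(\cdot,c)$ is continuous and attains its maximum $\E[(L-c)_+]$ at $F(c)$. Suppose that $u_{j-1}\le F(c_j)$ and $u_{j-1}<1$, which is true for $j=1$. In case (c), the function $m_{j+1}H(\cdot,c_j)$ is below $A_j$ at $u_{j-1}$, because $m_{j+1}<m_j$, and it is at least $A_j$ at $F(c_j)$. So $u_j$ exists in $(u_{j-1},F(c_j)]$, and $u_j<1$ because $A_j>0$. Case (c) cannot occur at step $k$, since $m_{k+1}=0$. Three implications complete the proof.

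\emph{Acceptance gives a shadow.} Suppose that the recursion accepts at step $J$. Let $\sigma(u)=c_j$ on $(u_{j-1},u_j]$ for $j<J$, and $\sigma(u)=c_J$ for $u>u_{J-1}$. Let $\tilde U=U$ if $U>p$, and let $\tilde U$ be an independent uniform variable on $(p,1)$ otherwise. Take $R\sim\mu$ independent of $(U,\tilde U)$, and put $R'=R\wedge\sigma(\tilde U)$.

For $u\le p$, the event $\{U\le u\}$ is independent of $(R,\tilde U)$. This gives the first condition in \eqref{eq:C}. Next, $R'\le c_J$, and $\{R'\ge c_j,\,U>p\}=\{R\ge c_j,\,U>u_{j-1}\}$ for $j\le J$. Therefore, for $j<J$,
$$
\E[(L-c_j)\id_{\{R'=c_j,\,U>p\}}]=m_jH(u_{j-1},c_j)-m_{j+1}H(u_j,c_j)=0 .
$$
For $j=J$, the left-hand side is $A_J\le0$. This gives the second condition, which is trivial where $R'=\infty$.

\emph{A shadow gives $\mu\in\B(F)$.} In this paragraph, take arbitrary levels and slopes, and let $j(r)$ be the index of the cell containing $r$. The left-hand side of \eqref{eq:B}, multiplied by $1-p$, is
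$$
\E[\gamma_{j(R)}(L)\id_{\{U>p\}}]\le\E[\ell_{j(R')}(L)\id_{\{U>p\}}],
$$
where we used $j(R')\le j(R)$. Given $R'$, the last expectation is non-positive by \eqref{eq:C}, because either $\ell_{j(R')}=0$ or $\ell_{j(R')}(L)\le a_{j(R')}(L-R')$.

\emph{Rejection gives $\mu\notin\B(F)$.} Suppose that the recursion rejects at step $J$, so that $c_J<\infty$. Put $u_J=F(c_J)$, $u_{J+1}=1$ and
$$
D_j=m_jH(u_{j-1},c_j)-m_{j+1}H(u_j,c_j),\qquad j\le J .
$$
Then $D_J>0$, and $D_j=0$ for $j<J$. For $j=J-1,\dots,1$ in turn, lower $u_j$ slightly, keeping $u_j>u_{j-1}$ and $D_{j+1}>0$. Since the old $u_j$ was the smallest solution in (c), this makes $D_j>0$. From now on we use the lowered values, for which all $D_j$ are positive.

Let $y_j=\VaR_{u_j}(F)$ for $j<J$, and $y_J=c_J$. For $j<J$, the function $H(\cdot,c_j)$ is strictly larger at the old $u_j$ than at the new one, which forces $y_j<c_j$. Hence $y_1\le\dots\le y_J$, and
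$$
a_1=1,\qquad a_{j+1}=a_j\,\frac{c_j-y_j}{c_{j+1}-y_j}\quad\text{for }j<J
$$
defines positive, strictly decreasing slopes. Use them with the levels $c_1,\dots,c_J$. For each $j\le J$, the lines $\ell_j$ and $\ell_{j+1}$ cross at $y_j$. Thus $\ell_j(L)\le\ell_{j+1}(L)$ if $U\le u_j$, and $\ell_j(L)\ge\ell_{j+1}(L)$ if $U>u_j$.

On $\{U>p\}$, let $i(U)$ be the index $i$ with $U\in(u_{i-1},u_i]$, and put $N=j(R)\wedge i(U)$ for an independent $R\sim\mu$. The inequalities above give $\gamma_{j(R)}(L)=\ell_N(L)$. Also, $N\ge i$ if and only if $j(R)\ge i$ and $U>u_{i-1}$, and $\p(j(R)\ge i)=m_i$. Consequently,
$$
\E[\gamma_{j(R)}(L)\id_{\{U>p\}}]=\sum_{i=1}^Ja_i\,\E[(L-c_i)\id_{\{N=i,\,U>p\}}]=\sum_{i=1}^Ja_iD_i>0,
$$
so \eqref{eq:B} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:es}]
(i) It suffices to show that $\mu$ has a shadow. For $R\sim\mu$, let $\mu_n$ be the distribution of the variable that equals $(\lfloor nR\rfloor+1)/n$ if $R<n$, and $\infty$ otherwise. Then $\mu_n$ has finite support in $(z_F,\infty]$ and converges weakly to $\mu$. Since $\gamma_j$ decreases in $j$, rounding up preserves \eqref{eq:B}. By the preceding proof, $\mu_n$ has a shadow $(U,R_n,R'_n)$.

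Along a subsequence, these vectors converge in distribution on the compact set $[0,1]\times[z_F,\infty]^2$. In the limit $(U,R,R')$, the variable $R\sim\mu$ is independent of $U$, and $R'\le R<\infty$. Let $f\ge0$ be continuous with compact support in $[z_F,\infty)$. By \eqref{eq:C},
$$
\E[f(R'_n)(\id_{\{U\le u\}}-u)]=0\ \text{ for }u\le p,\qquad \E[f(R'_n)(L-R'_n)\id_{\{U>p\}}]\le0 .
$$
Both integrands are almost surely continuous at the limit, because a quantile function has countably many discontinuities. They are uniformly integrable, being bounded by a multiple of $1+|L|$. So both relations hold for $R'$, and this gives \eqref{eq:C}.

(ii) Take rational levels and slopes, and $K\in\N$. Replace the cells by $I'_1=[-\infty,c_1)$, $I'_j=[c_{j-1},c_j)$ and $I'_{J+1}=[c_J,\infty]$. For $z\le r$ and $r\in I'_j$, define
$$
g(x,r,z)=\begin{cases}\gamma_j((x\wedge K)\vee z)-p\gamma_j(z),& z\ge-K,\\[2pt] K\big(\id_{\{x>-K\}}-(1-p)\big),& z<-K.\end{cases}
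$$
We check the conditions of Lemma \ref{lem:mix}. The function $g$ increases in $x$. It is bounded, since $z<c_J$ if $j\le J$, and $\gamma_{J+1}$ is bounded on $[-K,\infty)$. The difference $\Delta=\gamma_j-\gamma_{j+1}=(\gamma_j-\ell_{j+1})_+$ is non-negative, and it is increasing because all slopes of $\gamma_j$ exceed that of $\ell_{j+1}$. Hence $\Delta((x\wedge K)\vee z)-p\Delta(z)\ge0$, which shows that $g$ decreases in $r$.

For $z\ge-K$, we can write
\begin{equation}\label{eq:g}
g(x,r,z)=(1-p)\gamma_j(z)+\big(\gamma_j(x\wedge K)-\gamma_j(z)\big)_+ .
\end{equation}
Let $Y$ be integrable with $\VaR_p(Y)=z$ and $\ES_p(Y)\le r$. If $z\ge-K$, then \eqref{eq:RU} and \eqref{eq:g} yield
$$
\E[g(Y,r,z)]\le(1-p)\ES_p(\gamma_j(Y))\le(1-p)\ES_p(\ell_j(Y))\le0 .
$$
If $z<-K$, then $\p(Y>-K)\le1-p$, and again $\E[g(Y,r,z)]\le0$. Let $M$ be the e-process of Lemma \ref{lem:mix} for this countable family.

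Now fix $L\sim F\in\M_1$, and put $\Gamma_K(r)=\ES_p(\gamma_j(L\wedge K))$ for $r\in I'_j$. For all large $K$,
$$
\E[g(L,r,z)]\ge(1-p)\Gamma_K(r)\quad\text{for all }z\le r .
$$
For $z\ge-K$, this follows from \eqref{eq:RU} and \eqref{eq:g}. For $z<-K$, it holds because $K(\p(L>-K)-1+p)\to\infty$, while $\Gamma_K\le\ES_p(\ell_1(L))$.

The function $\Gamma_K$ is bounded, decreasing and right-continuous, hence lower semicontinuous. By Lemma \ref{lem:mix} and the portmanteau theorem, almost surely on $\{\sup_tM_t<\infty\}$, every limit point $\mu$ satisfies $\int\Gamma_K\d\mu\le0$ for all large $K$. Letting $K\to\infty$ gives \eqref{eq:B} for all rational parameters, with $I'_j$ in place of $I_j$.

Finally, approximate arbitrary slopes by rationals, and arbitrary levels by rationals strictly from above. The indicators of the cells $I'_j$ converge pointwise to those of the desired cells $I_j$. The values $\ES_p(\gamma_j(L))$ converge by dominated convergence. Thus $\mu\in\B(F)$.
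\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:es}]
Let $\bar r=\E[L|L>r]=\ES_{F(r)}(F)\ge\ES_p(F)$. If $\pi=0$, the bank satisfies $H_0$. Otherwise, run the recursion with $c_1=r$ and $c_2=\bar r$. We have
$$
A_1=(1-p)(\ES_p(L)-r)>0,\qquad\E[(L-r)_+]=(1-p)\big(\ES_p(L)-\ES_p(L\wedge r)\big).
$$
So $\pi\le\pi^*$ is equivalent to $A_1\le(1-\pi)\E[(L-r)_+]$, and case (c) occurs at step $1$. Since $u_1\le F(r)$, we have $\ES_{u_1}(F)\le\bar r$, and step $2$ accepts. Theorem \ref{th:es}(i) gives the first claim.

By \eqref{eq:B1}, each $\mu\in\B(F)$ gives mass at most $\pi^*$ to the closed set $[-\infty,r]$. The second claim follows from Theorem \ref{th:es}(ii), compactness and the portmanteau theorem.
\end{proof}

We prove Theorem \ref{th:var} and Proposition \ref{prop:es} before Theorem \ref{th:growth}, which uses them.

\begin{proof}[Proof of Theorem \ref{th:var}]
Write $u=1-p+ph$. Then $e_h(x,r)=u(r)/(1-p)\ge1$ for $r<x$, and $e_h(x,r)=(1-u(x))/p\le1$ for $r\ge x$. Hence $e_h$ decreases in $r$. It is at most $1-h(r)+h(r)e^Q_p(x,r)$, so it is a one-sided e-statistic.

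Conversely, let $e$ be a prudent e-statistic, and put $a(r)=\sup_{x\le r}e(x,r)$ and $b(r)=\sup_{x>r}e(x,r)$. Point masses at $x\le r$ give $a\le1$. Two-point distributions with mass $p$ at or below $r$ give $pa+(1-p)b\le1$. By prudence, $b$ is decreasing. Thus $u=(1-p)(b\vee1)$ is decreasing with values in $[1-p,1]$, and $a\le(1-u)/p$. For $x>r$, we have $e(x,r)\le u(r)/(1-p)$. For $x\le r$, prudence gives $e(x,r)\le e(x,x)\le(1-u(x))/p$. So $e\le e_h$ with $h=(u-1+p)/p$.

By clipping, $q$ also minimizes the squared error among all bounded decreasing functions. We may perturb it to $q+\varepsilon\beta$, with $\beta$ bounded and decreasing and $\varepsilon>0$. We may also perturb it to $q+\varepsilon f(q)$, with $f$ Lipschitz and $|\varepsilon|$ small. These perturbations give the usual relations
\begin{equation}\label{eq:iso}
\E[(V-q(W))\beta(W)]\le0,\qquad\E[V|q(W)]=q(W).
\end{equation}
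Suppose first that $\sup h<1$. Then $\log e_h(L,R)=V\beta(W)+\log(1-h(W))$, where $\beta=\log\frac{pu}{(1-p)(1-u)}$ is bounded and decreasing. By \eqref{eq:iso},
$$
\E[\log e_h(L,R)]\le\E\Big[q(W)\log\frac{u(W)}{1-p}+(1-q(W))\log\frac{1-u(W)}p\Big]\le\E[\kl(q(W))],
$$
since the middle integrand is maximized over $u\ge1-p$ at $u=q\vee(1-p)$. The bound extends to all $h$, because $e_{(1-\delta)h}\ge(1-\delta)e_h$ for $\delta\in(0,1)$. For $u=q\vee(1-p)$, conditioning on $q(W)$ and using \eqref{eq:iso} gives equality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
We first show that
\begin{equation}\label{eq:cov}
\E[V\id_{\{W>w\}}]\ge\E[V]\,\p(W>w)\quad\text{for all }w\in\R .
\end{equation}
The left-hand side equals $\E[v(R)\id_{\{R>w\}}]$. In case (a), it is at least $\E[V]\p(R>w)$, as two increasing functions of $R$ have non-negative covariance. In case (b), it equals $\E[V]$ if $\p(R\le w)=0$. Otherwise $\p(L>w)\le\overline v$, and the left-hand side is at least $\underline v\,\p(R>w)\ge\E[V]\p(L>w)\p(R>w)$. This proves \eqref{eq:cov}.

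By taking limits, \eqref{eq:cov} also holds for the events $\{W\ge w\}$. Integrating over level sets gives $\E[(V-\E[V])\beta(W)]\le0$ for every bounded decreasing $\beta$. Hence $\E[(V-\beta(W))^2]\ge\E[(V-\E[V])^2]$, and we can take $q=\E[V]$ in Theorem \ref{th:var}.
\end{proof}

The next lemma is a variant of Theorem 5 of WWZ without monotonicity in the loss; see \citet{LRR25} for general results of this type. We use Lemma EC.2 of WWZ: if $g:[0,\infty)\to[0,\infty)$ has mean at most $1$ under all distributions on $[0,\infty)$ with mean at most $s>0$, then $g(y)\le1-h+hy/s$ for some $h\in[0,1]$.

\begin{lemma}\label{lem:f}
Fix $z\in\R$ and $s>0$. A measurable function $g:\R\to[0,\infty]$ has mean at most $1$ under all $F\in\M_1$ with $\VaR_p(F)=z$ and $\ES_p(F)\le z+s$ if and only if $g\le f_{\theta,s}(\cdot-z)$ for some $\theta\in\Theta$.
\end{lemma}

\begin{proof}
For such $F$, the variable $f_{\theta,s}(L-z)$ is at most $a/p$ on $\{U\le p\}$, and at most $(b+c(L-z)/s)/(1-p)$ on $\{U>p\}$. So its mean is at most $a+b+c=1$.

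Conversely, take $x\le z$, $\varepsilon\in(0,p)$ and a distribution $P$ on $[z,\infty)$ with mean at most $z+s$. The distribution $(p-\varepsilon)\delta_x+\varepsilon\delta_z+(1-p)P$ has VaR equal to $z$ and ES at most $z+s$. Let $\varepsilon\downarrow0$ and put $a=p\sup_{x\le z}g(x)$. We obtain $a\le1$ and $(1-p)\int g\d P\le1-a$.

Two-point distributions $P$ show that $g$ is finite on $[z,\infty)$, and zero there if $a=1$. The quoted lemma now gives $(1-p)g(z+y)\le(1-a)(1-h+hy/s)$ for $y\ge0$. Take $b=(1-a)(1-h)$ and $c=(1-a)h$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:es}]
The function \eqref{eq:grid} decreases in $r$. It is either zero or at most $f_{\theta_j,s_j}(x-z)$ with $r\le z+s_j$, so it is one-sided by Lemma \ref{lem:f}. Both properties are checked for each $z$ separately. Conversely, Lemma \ref{lem:f} provides $\theta_i$ with $e(x,z+s_i,z)\le f_{\theta_i,s_i}(x-z)$. By prudence, this also bounds $e(x,z+s_j,z)$ for all $j\ge i$.
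\end{proof}

\begin{proof}[Proof of Theorem \ref{th:growth}]
(i) A \emph{product null} is a distribution of the data, with independent losses and deterministic reports, that satisfies $H_0$. Let $\mathcal C_T$ be the set of measurable functions of $T$ data points that are bounded away from $0$ and $\infty$, decrease in each $r_t$, and have mean at most $1$ under all product nulls. In particular, $\mathcal C_0=(0,1]$.

For $N\in\mathcal C_T$, write $w$ for the first $T-1$ data points, and define
$$
\tilde N(w)=\exp\Big(\int\log N(w,\cdot)\d Q-G^*(Q)\Big).
$$
Let $P$ be a product null for $T-1$ days. Then $e=\int N(w,\cdot)\d P(w)$ is a bounded prudent e-statistic, so $\int\log e\d Q\le G^*(Q)$. By Jensen's inequality,
$$
\tilde N(w)\le\exp\Big(\int\log\frac{N(w,\cdot)}{e}\d Q\Big)\le\int\frac{N(w,\cdot)}{e}\d Q .
$$
The right-hand side integrates to $1$ under $P$. Since $\tilde N$ inherits the boundedness and monotonicity of $N$, we have $\tilde N\in\mathcal C_{T-1}$. Also, $\E[\log N]=\E[\log\tilde N]+G^*(Q)$. By induction, $\E[\log N]\le TG^*(Q)$ for all $N\in\mathcal C_T$.

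Apply this to $N=\delta+(1-\delta)(M_T\wedge K)$ with $\delta\in(0,1)$, and let $K\to\infty$. It follows that $(\log M_T)_+$ is integrable and $\E[\log M_T]\le TG^*(Q)-\log(1-\delta)$. Let $\delta\downarrow0$.

(ii) It suffices to find prudent e-statistics $e_1,e_2,\dots$, each bounded away from $0$ and $\infty$, such that $\sup_i\int\log e_i\d Q=G^*(Q)$ for every $Q$ under consideration. Indeed, $M_t=\sum_i2^{-i}\prod_{s\le t}e_i(L_s,r_s,z_s)$ is then a prudent e-process. Bounding it below by one term, the claims follow from the law of large numbers and part (i).

\emph{VaR.} Take all $e_h$ with $h=n^{-1}\sum_{i=1}^{n-1}\id_{(-\infty,w_i]}$, where $n\in\N$ and the $w_i$ are rational. Let $h^*$ be the optimizer in Theorem \ref{th:var}, and put $h_n=n^{-1}\sum_{i=1}^{n-1}\id_{\{h^*\ge i/n\}}$. Then $h_n\to h^*$ and $e_{h^*}\wedge1\le e_{h_n}\le1/(1-p)$. Moreover, each $h_n$ is a pointwise limit of members of our family with the same $n$. Two applications of dominated convergence give the claim.

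\emph{ES.} Take a rational $\kappa\in(0,1)$ and $n,K\in\N$, and use the grid $\kappa^n,\kappa^{n-1},\dots,\kappa^{-n}$. Fix a finite set $\Theta_\kappa\subseteq\Theta$ such that each $\theta\in\Theta$ satisfies $\kappa\theta\le\theta'$ coordinatewise for some $\theta'\in\Theta_\kappa$; a fine lattice will do. Our countable family consists of the statistics
$$
\tilde e_{\bm\theta}=1-\kappa+\kappa(e_{\bm\theta}\wedge K),
$$
where $\bm\theta$ is a step function of $z$ with finitely many rational breakpoints and values in $\Theta_\kappa^{2n+1}$.

Let $e\le K$ be a prudent e-statistic, and fix $z$. Lemma \ref{lem:f}, the inequality $f_{\theta,\kappa s}\le f_{\theta,s}/\kappa$ and the choice of $\Theta_\kappa$ give $\theta_i\in\Theta_\kappa$ with
$$
e(x,z+\kappa s_i,z)\le\kappa^{-2}f_{\theta_i,s_i}(x-z).
$$
If $r-z\in(\kappa s_j,s_j]$, then by prudence this bounds $e(x,r,z)$ for all $i\le j$. Hence $\tilde e_{\bm\theta}\ge\kappa^3e$ whenever $r-z$ lies in $S_n=(\kappa^{n+1},\kappa^{-n}]$. Elsewhere, $\tilde e_{\bm\theta}\ge(1-\kappa)e/K$.

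Now let $\bm\theta(z)$ maximize $\E[\log\tilde e_{\bm\theta}(L,R,Z)|Z=z]$ over the finite set $\Theta_\kappa^{2n+1}$. This choice can be made measurably, and it satisfies
$$
\int\log\tilde e_{\bm\theta}\d Q\ge\int\log e\d Q+3\log\kappa+\p(R-Z\notin S_n)\log\frac{1-\kappa}K .
$$
A measurable function of $Z$ with finitely many values agrees with a rational step function outside an event of arbitrarily small probability. Since $\log\tilde e_{\bm\theta}$ is uniformly bounded, this replacement costs arbitrarily little. Finally, $\p(R-Z\notin S_n)\to0$ because $R>Z$ almost surely. Let $n\to\infty$ and then $\kappa\uparrow1$.
\end{proof}

\end{document}
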